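\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{The sequential order of the tangent cone to the positive measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the tangent cone to the positive measures at a measure $\mu$, as a subset of the space of distributions on a closed smooth manifold of dimension $d$. Its sequential closure consists of the derivatives of the families of positive measures that start at $\mu$. We determine how many times, in the worst case, the sequential closure must be iterated to reach the topological closure: once if $d=1$, $\omega$ times if $d=2$, and $\omega^d$ times if $d\geq3$.

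These values are attained by probability measures with countable support. In particular, the description of the derivatives by smooth test functions stated by R\'ios-Zertuche holds on the circle and fails in every higher dimension, where no finite number of iterations repairs it.
\end{abstract}
\tableofcontents

\section{Introduction}

Let $M$ be a closed $C^\infty$ manifold of dimension $d\geq1$, and let $\D'$ be its space of real distributions, with the weak* topology. The tangent cone to the set of positive Radon measures at a nonzero measure $\mu$ is
\[T=\{\nu-c\mu:\ \nu\geq0,\ c>0\}.\]
By \cite[Theorem 1]{RZ}, the sequential closure of $T$ is the set of derivatives at $t=0+$ of families $(\mu_t)_{t\geq0}$ of positive measures with $\mu_0=\mu$. By the Hahn--Banach theorem, the closure $\overline T$ consists of the distributions that are nonnegative on every smooth $f\geq0$ vanishing on $\supp\mu$. Theorem 4 of \cite{RZ} asserts that these two sets coincide. We show that they do on the circle and need not in any higher dimension, and we find the exact size of the gap.

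To measure it, put $T^0=T$, let $T^{\alpha+1}$ be the sequential closure of $T^\alpha$, and take unions at limit ordinals. The \emph{sequential order} of $T$ is the least $\alpha$ with $T^\alpha=\overline T$.

Section \ref{sec:general} contains the general theory. It concerns convex cones of distributions that are stable under multiplication by nonnegative smooth functions, as $T$ is. Theorem \ref{thm:general} says that \emph{every such cone has sequential order at most $\omega^d$.}

In Section \ref{sec:measures} we return to measures. Our main result, Theorem \ref{thm:main}, says that \emph{the largest sequential order of a tangent cone to the positive measures on $M$ is}
\[1\quad\text{if }d=1,\qquad \omega\quad\text{if }d=2,\qquad \omega^d\quad\text{if }d\geq3.\]
The upper bounds are proved in Section \ref{sec:statement}, the planar examples are given in Section \ref{sec:examples}, and the others in Section \ref{sec:slow}. The jump from $\omega$ to $\omega^3$ comes from a use of positivity that needs three dimensions. There, the zeros of a nonnegative function can impose inequalities between its directional derivatives, and these inequalities can keep the iteration going for $\omega$ steps at a single point.

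Transfinite sequential closures go back to Mazurkiewicz and Banach \cite[Annexe]{Banach}. In duals of nonreflexive Banach spaces, convex sets of every countable successor order exist \cite{Ostrovskii}; see \cite{CMN} for the analogous question for cones of polynomials. Our upper bound adapts Whitney's spectral theorem \cite{Whitney} and Glaeser's stabilization argument \cite{Glaeser}, \cite[Lemma 3.3]{BMP}. For jets of a fixed order, Glaeser refinements terminate after finitely many steps, even with convex fibers \cite{JLO}. Here all orders interact, and we replace the dimension of a fiber by a Hilbert--Samuel polynomial. Hilbert--Samuel functions were used to compare $C^k$ and $C^\infty$ functions on subanalytic sets in \cite{BM}, and ordinal ranks of ideals are studied in \cite{AP}. The closest examples we know are Paw\l ucki's functions that have $C^k$ extensions for all $k$ but no smooth extension \cite{Pawlucki}. Our proofs do not use the results of \cite{RZ}.

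\section{Sequential closures of local cones}\label{sec:general}

Write $C^n=C^n(M)$, and let $\D'^n$ be its dual, the space of distributions of order at most $n$. A convex cone of functions or distributions is \emph{local} if it is stable under multiplication by nonnegative smooth functions. A function $f$ on an open set $U$ is \emph{locally in} a local cone $P$ if $\chi f\in P$ for every nonnegative $\chi\in C_c^\infty(U)$. Equivalently, $f$ agrees with an element of $P$ near each point of $U$. We write $J^n_xf$ for the $n$-jet of $f$ at $x$, computed in a chart. Products of ordinals are taken in the usual order, so that $3\cdot(\lambda+j)=\lambda+3j$ when $\lambda$ is a limit and $j$ is finite.

\begin{thm}\label{thm:general}
Let $T\subset\D'$ be a local convex cone. Then $\overline T\cap\D'^n\subset T^{\,3\cdot\omega^{d-1}n+5}$ for every $n$. In particular, $T^{\omega^d}=\overline T$.
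\end{thm}

We work with the dual cones
\[P_n^\alpha=\{f\in C^n:\ \langle\xi,f\rangle\geq0\text{ for all }\xi\in T^\alpha\cap\D'^n\}.\]
They are local, closed in $C^n$, and decreasing in both $n$ and $\alpha$. For every $\alpha$, their intersection over $n$ is the cone $P_\infty$ of smooth functions on which $T$ is nonnegative. The three lemmas of this section are proved after the theorem.

\begin{lem}\label{lem:dual}
\textup{(a)} A distribution is in $T^{\alpha+1}$ if and only if, for some $n$, it belongs to $\D'^n$ and is nonnegative on $P_n^\alpha$.

\textup{(b)} $P_n^{\alpha+1}=\bigcap_{k\geq n}\cl_{C^n}P_k^\alpha$, and $P_n^\lambda=\bigcap_{\alpha<\lambda}P_n^\alpha$ for limit $\lambda$.

\textup{(c)} $\bigcap_\alpha P_n^\alpha=\cl_{C^n}P_\infty$.
\end{lem}

\begin{lem}\label{lem:spectral}
Let $P\subset C^n$ be a local convex cone. If $f\in C^n$ and $J_x^nf\in\cl J_x^nP$ for every $x$, then $f\in\cl_{C^n}P$.
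\end{lem}

Together they give a criterion that we use constantly. For $f\in C^n(U)$,
\begin{equation}\label{eq:criterion}
\begin{gathered}
f\text{ is locally in }P_n^{\alpha+1}\iff J_x^nf\in R_n^\alpha(x)\text{ for all }x\in U,\\
\text{where}\quad R_n^\alpha(x)=\bigcap_{k\geq n}\cl J_x^nP_k^\alpha.
\end{gathered}
\end{equation}

Let $\fm$ be the maximal ideal of $\R[[X_1,\dots,X_d]]$. The spaces $\spn J_x^nP_k^\alpha$ are ideals in the ring of $n$-jets. They decrease with $k$, so for large $k$ they equal a fixed ideal $E_n^\alpha(x)$. Truncation maps $E_{n+1}^\alpha(x)$ onto $E_n^\alpha(x)$. Hence these are the truncations of one ideal $\fa^\alpha(x)\subset\R[[X]]$, which decreases with $\alpha$. We have
\begin{equation}\label{eq:sandwich}
J_x^nP_n^{\alpha+1}\subset R_n^\alpha(x)\subset E_n^\alpha(x),\qquad \fm E_n^\alpha(x)\subset R_n^\alpha(x).
\end{equation}
For the last inclusion, let $h\in P_k^\alpha$ and let $a$ be smooth with $a(x)=0$. Then $(\eps\pm a)h$ is locally in $P_k^\alpha$ near $x$ for every $\eps>0$.

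For an ideal $\fa\subset\R[[X]]$, put $H(n)=\dim\R[[X]]/(\fa+\fm^{n+1})$. This is the Hilbert function of the quotient of $\R[X_0,\dots,X_d]$ by the saturated ideal generated by the lowest-degree forms of the elements of $\fa$. The theorems of Macaulay and Gotzmann \cite[Theorems 4.2.10 and 4.3.2]{BH} give the following facts.
\begin{itemize}
\item There are unique integers $d\geq a_1\geq\dots\geq a_r\geq0$ such that
\[H(n)=p(n):=\sum_{i=1}^r\binom{n+a_i-i+1}{a_i}\qquad\text{for all }n\geq r.\]
\item The ideal of lowest-degree forms is generated in degrees at most $r$.
\item If the function $H'$ of another ideal satisfies $H'(n)\leq p(n)$ for one $n>r$, then it does so for all larger $n$.
\end{itemize}
The second fact implies, by successive cancellation of lowest forms, that
\begin{equation}\label{eq:rees}
\fa\cap\fm^{n+1}\subset\fm\fa+\fm^{k+1}\qquad(k\geq n\geq r).
\end{equation}
Put $o(\fa)=\omega^{a_1}+\dots+\omega^{a_r}$. These ordinals are ordered as the polynomials $p$ are by their values at large $n$. So $o(\fa)$ grows when $\fa$ shrinks, and nested ideals with the same ordinal are equal. The ideal generated by one series of order $e$ has ordinal $\omega^{d-1}e$. We abbreviate $o(\fa^\alpha(x))$ to $o^\alpha(x)$.

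An open set $U$ is \emph{settled at stage $\alpha$} if, for every $n$, the cones $P_n^\alpha$ and $P_n^{\alpha+1}$ have the same elements supported in $U$. By Lemma \ref{lem:dual}(b) and a cutoff, these elements then belong to all the later cones. A union of settled sets is settled. Let $S^\alpha$ be the complement of the largest one. The sets $S^\alpha$ decrease with $\alpha$.

\begin{lem}\label{lem:stable}
If $x\in S^{\alpha+3}$, then $o^\alpha(y)<o^{\alpha+3}(x)$ for some $y\in S^\alpha$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Lemma \ref{lem:stable} and transfinite induction give $o^{3\cdot\beta}\geq\beta$ on $S^{3\cdot\beta}$. Taking $\beta=\omega^{d-1}n+1$, we see that it is enough to prove the following:
\begin{equation}\label{eq:finish}
\text{if }o^\alpha>\omega^{d-1}n\text{ on }S^\alpha,\text{ then }\overline T\cap\D'^n\subset T^{\alpha+2}.
\end{equation}
Under this hypothesis, $\fa^\alpha(x)$ has no element of order at most $n$ when $x\in S^\alpha$. By \eqref{eq:sandwich}, every $f\in P_n^{\alpha+1}$ has zero $n$-jet on $S^\alpha$. Off $S^\alpha$, it is locally in every $P_n^\gamma$. So \eqref{eq:criterion} puts $f$ in every $P_n^\gamma$, and $P_n^{\alpha+1}=\cl_{C^n}P_\infty$ by Lemma \ref{lem:dual}(c). The elements of $\overline T\cap\D'^n$ are nonnegative on this cone, and Lemma \ref{lem:dual}(a) applies.
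\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
By the Banach--Steinhaus theorem, a convergent sequence of distributions is bounded in some $\D'^n$, so it converges on all of $C^n$. This gives one implication in (a). Conversely, let $\eta\in\D'^n$ be nonnegative on $P_n^\alpha$. By the bipolar theorem, $\eta$ is in the weak* closure of the convex set $T^\alpha\cap\D'^n$ in $\D'^n$. Take a Sobolev space $H^s\subset C^n$. Then $\eta$ is in the weak closure of that set in $H^{-s}$, hence in its norm closure, and so it is the limit of a sequence in it.

By (a), $T^{\alpha+1}\cap\D'^n$ is the union over $k\geq n$ of the dual cones of $\cl_{C^n}P_k^\alpha$. Taking duals gives the first formula in (b), and the second is immediate.

At some ordinal $\alpha$ all the $P_n^\alpha$ stop decreasing. By (b), $P_{n+1}^\alpha$ is then dense in $P_n^\alpha$ for every $n$. The Mittag-Leffler theorem for complete metric spaces shows that their intersection $P_\infty$ is dense in each of them.
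\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spectral}]
We follow Whitney's argument for ideals, and write $J_x$ for $J_x^n$. We may assume that $P$ is closed. Let $h\in P$ be a convergent sum, with positive coefficients, of a dense sequence in $P$. Then $J_xh$ is in the relative interior of $J_xP$ for every $x$. Replacing $f$ by $f+\eps h$, we may assume that the same is true of $J_xf$.

Let $Z$ be the closed set of points near which $f$ is not locally in $P$. If $Z$ is empty, then $f\in P$. Otherwise choose $x\in Z$ at which $q=\dim\spn J_xP$ is largest, and $h_1,\dots,h_q\in P$ with independent jets at $x$. For a small $\eps>0$, there is $h_0\in P$ with $J_xh_0=J_xf-\eps\sum_{i\geq1}J_xh_i$. At points $z\in Z$ near $x$, the jets $J_zh_1,\dots,J_zh_q$ form a basis of $\spn J_zP$, by the choice of $x$. So $f$ has the same jet at $z$ as
\[f_z=h_0+\sum_{i\geq1}\lambda_i(z)h_i\in P,\]
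where the $\lambda_i(z)$ are continuous and close to $\eps$.

Let $\chi\geq0$ be a cutoff with small support, equal to 1 near $x$. Let $(\theta_j)$ be a partition of unity on a grid of mesh $\delta$, with bounded overlap and $|\partial^I\theta_j|\leq C_I\delta^{-|I|}$. If $\supp(\chi\theta_j)$ misses $Z$, then $\chi\theta_jf\in P$. Otherwise replace this term by $\chi\theta_jf_{z_j}\in P$, where $z_j\in Z\cap\supp(\chi\theta_j)$. The derivatives of order $l\leq n$ of $f-f_{z_j}$ are $o(\delta^{n-l})$ on $\supp\theta_j$, uniformly in $j$. Hence the new sum tends to $\chi f$ in $C^n$ as $\delta\to0$. So $\chi f\in P$, contradicting $x\in Z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Suppose that $o^\alpha\geq o^{\alpha+3}(x)$ on $S^\alpha$. Let $p$ and $r$ be the polynomial and the integer associated with $\fa^{\alpha+3}(x)$. For a fixed $n>r$, there are $\dim E_n^{\alpha+3}(x)$ functions in $P_n^{\alpha+3}$ with independent $n$-jets at $x$. Their jets remain independent on a neighborhood $U$ of $x$. By \eqref{eq:sandwich} and the third fact above, $o^{\alpha+2}\leq o^{\alpha+3}(x)$ on $U$. Therefore, at each point $z$ of $S=S^\alpha\cap U$, the ideals $\fa^\alpha(z)$, $\fa^{\alpha+1}(z)$, $\fa^{\alpha+2}(z)$ coincide and have polynomial $p$. Denote their truncations by $E_n(z)$. For $n\geq r$, these have constant dimension on $S$.

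Fix $k\geq n\geq r$ and $z\in S$. We first note that
\begin{equation}\label{eq:lift}
\text{if }F\in E_k(z)\text{ has its truncation in }R_n^{\alpha+1}(z),\text{ then }F\in R_k^{\alpha+1}(z).
\end{equation}
Indeed, for $l\geq k$, the cone $\cl J_z^kP_l^{\alpha+1}$ lies in $E_k(z)$ and contains $\fm E_k(z)$. By \eqref{eq:rees}, it contains the kernel of the truncation $E_k(z)\to E_n(z)$. So it is the preimage of $\cl J_z^nP_l^{\alpha+1}$.

Now let $f\in P_n^{\alpha+2}$ and $y\in S$. Choose $h_1,\dots,h_q\in P_k^{\alpha+2}$ whose $n$-jets form a basis of $E_n(y)$, and hence of $E_n(z)$ for $z\in S$ near $y$. Put $h=\sum h_i$. Given $\eps>0$, take $g\in P_k^{\alpha+1}$ so close to $f$ in $C^n$ that the coordinates of $J_y^n(g-f)$ in this basis are smaller than $\eps$ in absolute value. The same then holds at $z\in S$ near $y$.

At such $z$, the jet $J_z^n(g+\eps h)$ is $J_z^nf$ plus a positive combination of the $J_z^nh_i$, so it lies in $R_n^{\alpha+1}(z)$. By \eqref{eq:lift}, $J_z^k(g+\eps h)\in R_k^{\alpha+1}(z)$. This also holds on the settled set $U\setminus S$. By \eqref{eq:criterion}, $g+\eps h$ is locally in $P_k^{\alpha+2}$ near $y$. Letting $\eps\to0$ and varying $k$, we get $J_y^nf\in R_n^{\alpha+2}(y)$.

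Thus, for all $n\geq r$, the cones $P_n^{\alpha+2}$ and $P_n^{\alpha+3}$ have the same elements supported in $U$. By Lemma \ref{lem:dual}(b), $U$ is settled at stage $\alpha+3$, so $x\notin S^{\alpha+3}$.
\end{proof}

\section{Tangent cones to positive measures and probabilities}\label{sec:measures}

\subsection{The number of closures}\label{sec:statement}

From now on $T$ is the tangent cone at $\mu$, and $K=\supp\mu$. This cone is local, because $\chi(\nu-c\mu)=\chi\nu+c(C-\chi)\mu-cC\mu$ for any $C>\max\chi$.

\begin{thm}\label{thm:main}
Put $\Omega_1=1$, $\Omega_2=\omega$, and $\Omega_d=\omega^d$ for $d\geq3$. Let $M$ be a closed smooth manifold of dimension $d$. For every nonzero positive Radon measure $\mu$ on $M$, the sequential order of $T$ is at most $\Omega_d$. It equals $\Omega_d$ for some probability measure with countable support.

If $d\geq2$, this measure can be chosen so that for every $\gamma<\Omega_d$ there is a distribution $\eta$, supported at one point, with
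\[\langle\eta,1\rangle=0,\qquad\pm\eta\in\overline T,\qquad\eta\notin T^{\gamma+1}.\]
\end{thm}

\begin{rmk}
If $\mu$ is a probability, the tangent cone to the probability measures is $T_1=\{\eta\in T:\langle\eta,1\rangle=0\}$. Since $T=T_1\oplus\R\mu$, the two cones have the same sequential order.
\end{rmk}

\begin{rmk}
For $d\geq2$, the case $\gamma=0$ contradicts Theorem 4 of \cite{RZ} and its two-sided version, Corollary 13. The proof there relies on Lemma 7 of \cite{RZ}, which claims that the norm of $\D'^n$ induces the weak* topology on bounded sets. It does not: $\partial^n\delta_x$ depends continuously on $x$ in the weak* topology, but not in that norm.
\end{rmk}

The cone $P_n^0$ consists of the nonnegative $C^n$ functions that vanish on $K$. So all the cones $P_n^\alpha=P_n^\alpha(K)$ are determined by $K$. By induction on $\alpha$, they grow when $K$ shrinks, and their germs at a point depend only on the germ of $K$ there. A nonnegative $C^n$ function that vanishes on $K$ and is smooth near $K$ belongs to all of them, since it is a limit of elements of $P_\infty$.

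We need two more lemmas, proved below.

\begin{lem}\label{lem:point}
Let $F$ be a formal series at $x$ without constant term. For each $k$, let $f_k$ be a $C^k$ function on a neighborhood $U_k$ of $x$, with the same $k$-jet as $F$, that is locally in $P_k^\alpha$ on $U_k\setminus\{x\}$. Then each $f_k$ is locally in $P_k^\alpha$ on $U_k$.
\end{lem}

\begin{lem}\label{lem:principal}
If $d=2$ and $x$ is an accumulation point of $K$, then $\fa^\alpha(x)$ is principal for every $\alpha$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $d\geq3$, the upper bound is Theorem \ref{thm:general}.

Let $K'$ be the set of accumulation points of $K$, and let $f\in P_n^0$. At $x\notin K$, the Taylor polynomial of $f$ plus $\eps$ is positive near $x$. At an isolated point of $K$, the Taylor polynomial plus $\eps|X|^2$ is nonnegative near $x$ and vanishes at $x$. So $J_x^nf\in\cl J_x^nP_\infty$ for $x\notin K'$, and Lemma \ref{lem:spectral} gives $S^0\subset K'$.

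If $d=1$, then $J_x^nf=0$ on $K'$ by Rolle's theorem. Hence $P_n^0=\cl_{C^n}P_\infty$, and $T^1=\overline T$. For $\mu=\delta_x$, the order is exactly 1, since $\partial\delta_x\in\overline T\setminus T$.

If $d=2$, Lemma \ref{lem:principal} shows that on $S^\alpha$ the ordinal $o^\alpha$ is either $\omega e$, with $e$ finite, or $\omega^2$. Lemma \ref{lem:stable} then gives $o^{3j}\geq\omega j$ on $S^{3j}$. By \eqref{eq:finish},
\begin{equation}\label{eq:plane}
\overline T\cap\D'^n\subset T^{3n+5},
\end{equation}
and so $T^\omega=\overline T$.

For the lower bounds, let $d\geq2$ and $\gamma<\Omega_d$. In Sections \ref{sec:examples} and \ref{sec:slow} we construct a countable compact set $G\subset\R^d$ and a distribution $\eta$ supported at $0\in G$. The distribution has the three required properties whenever $K$ coincides with $G$ near 0. Do this for a sequence of ordinals $\gamma$ cofinal in $\Omega_d$. Place small neighborhoods of 0 in these sets inside disjoint balls of a chart, converging to a point. The closure of their union is countable, and we let $\mu$ give positive mass to each of its points.
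\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:point}]
We prove the conclusion for all $k$ at once, with $\gamma\leq\alpha$ in place of $\alpha$, by induction on $\gamma$. It is clear at 0 and at limits. If it holds for $\gamma<\alpha$, then $J_x^kf_k=J_x^kf_l\in J_x^kP_l^\gamma$ for all $l\geq k$. By \eqref{eq:criterion}, it holds for $\gamma+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:principal}]
Put $x=0$, and suppose $\fa=\fa^\alpha(0)\neq0$. Let $F$ be a greatest common divisor of $\fa$ in $\R[[X_1,X_2]]$, of order $e$. Then $\fa=F\mathfrak q$, where $\mathfrak q$ contains a power of $\fm$. So $F|X|^{2s}\in\fa$ for some $s\geq1$. Realize $F$ by a smooth function.

Fix $k$, and take $n\geq(2s+1)(e+k+1)$. Take $l\geq n$ with $\spn J_0^nP_l^\alpha=E_n^\alpha(0)$. There are $h_1,h_2\in P_l^\alpha$ and polynomials $g_1,g_2$ with
\[J_0^nh_i=J_0^n(Fg_i),\qquad g_1-g_2=|X|^{2s}.\]
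Some directional derivative of $F$ of order $e$ is nonzero at 0. So for every small $z\neq0$, there is a point $z'$ within $|z|^{2s+1}$ of $z$ at which $|F|\geq c|z|^{(2s+1)e}$. Since $h_i\geq0$, we get $g_i(z')\sgn F(z')\geq-o(|z|^{2s})$ for $i=1,2$. Consequently $g=g_1+g_2$ satisfies $|g(z')|\geq(1-o(1))|z|^{2s}$. As $g$ is Lipschitz, $|g(z)|\geq|z|^{2s}/2$ near 0. In particular, $g$ has constant sign on a punctured disc.

The function
\[f_k=\frac{h_1+h_2}{|g|}=\pm\Bigl(F+\frac{h_1+h_2-Fg}{g}\Bigr)\]
is locally in $P_k^\alpha$ on that punctured disc. The derivatives of order at most $k$ of the last fraction are $O(|z|^{n-k-2s(k+1)})$. So $f_k$ extends to a $C^k$ function with the $k$-jet of $\pm F$. It vanishes at 0, because 0 is an accumulation point of $K$. One of the signs occurs for infinitely many $k$, and Lemma \ref{lem:point} gives $F\in\fa$.
\end{proof}

\subsection{Examples and remarks}\label{sec:examples}

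The examples are built from small sets placed along a line. Write the points of $\R^d$ as $(x,y)\in\R\times\R^{d-1}$.

A \emph{cluster at $q$} is a sequence $(G_N)$ of countable compact sets, contained in balls about $q$ whose radii tend to 0. Let $f$ be smooth and nonnegative near $q$, and let $\xi$ be a distribution supported at $q$.
\begin{itemize}
\item The cluster \emph{admits} $f$ if, for every $k$, every small $\eps>0$, and all large $N$, there is a smooth \emph{correction} $r$, supported in $B(q,\eps)$ and with $\|r\|_{C^k}<\eps$, such that $f+r$ is nonnegative on that ball and vanishes on $G_N$.
\item It \emph{admits $f$ at stage $\gamma$} if the same holds with $r$ of class $C^k$ and $f+r$ locally in $P_k^\gamma(G_N)$ on the ball. By convention, every function is admitted at stage $-1$.
\item It \emph{forces} $\xi\geq0$ if there are an integer $l$ and errors $\eps_N\to0$ such that $\langle\xi,h\rangle\geq-\eps_N\|h\|_{C^l}$ for all nonnegative $h\in C_c^\infty$ vanishing on $G_N$. It forces $\xi=0$ if it forces both signs. It does so \emph{exactly} if $\eps_N=0$.
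\end{itemize}
Sums of admitted functions are admitted, and so are their products with nonnegative smooth functions. The same holds at any stage. We also use two rules, in which $\chi$ is a cutoff near $q$.
\begin{itemize}
\item[(R1)] If smooth vector-valued functions $F_N$ vanish on $G_N$ and tend to $F$ in $C^\infty$, then $|F|^2$ is admitted. Use $|F+\chi(F_N-F)|^2$.
\item[(R2)] If $f,\Theta\geq0$ and $f+t\Theta$ is admitted for all $t>0$, then so is $f$. Correct $f+t\chi\Theta$ with $t$ small.
\end{itemize}

\paragraph{Operations on clusters.}
Each operation below is carried out for a prescribed countable list of functions.

To \emph{unite} two clusters at 0, translate them to $(\pm1/N,0)$ and take a sufficiently late member of each. The resulting cluster at 0 forces whatever either of them forces, with $l$ increased by one. It admits the listed functions of $y$ that both admit.

To \emph{string} clusters given at the points $(2^{-i},0)$, choose small disjoint balls about these points that miss 0. From the $i$th cluster take a member inside the $i$th ball. Take it so late that those of the first $i$ listed functions that it admits have corrections supported in the ball and of $C^i$ norm less than $2^{-i}$. We may also make the forcing errors as small as we wish. Let $G$ be the union of these members and $\{0\}$.

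If a listed function $f$ is admitted by all but finitely many of the clusters, let $\tilde f$ be $f$ plus the sum of its corrections. This sum is supported in $\{x\geq0\}$. For every $k$, it is $C^k$ near 0 and has zero $k$-jet there. It is smooth if the corrections are.

The \emph{truncations} of a compact set $G\ni0$ are the sets $G\cap\overline{B(0,1/N)}$. Suppose that $f\geq0$ is smooth, and that $\tilde f$ is locally in $P_k^\gamma(G)$ near 0 and has the same $k$-jet at 0 as $f$. Then $\chi(\tilde f-f)$ is a correction of $f$ at stage $\gamma$ for all small truncations, since $(1-\chi)f+\chi\tilde f$ is locally in the required cone. Its $C^k$ norm tends to 0 as $\chi$ is rescaled towards 0. The same applies to smooth corrections.

\begin{lem}\label{lem:exact}
Let $\Psi,\Psi_1,\Psi_2,\dots$ be nonnegative polynomials in $y$ that vanish at 0. Suppose that a cluster at 0 forces $\xi=0$, admits all the $\Psi_i$, and admits $\Psi$ at stage $\gamma$. Then there is a cluster with the same properties that forces $\xi=0$ exactly.

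If moreover $\gamma\geq0$ and $\langle\xi,\Psi\rangle>0$, there is a countable compact set $G$ such that $\pm\xi\in\overline T$ and $-\xi\notin T^{\gamma+1}$ whenever $K$ coincides with $G$ near 0.
\end{lem}

\begin{proof}
String translates of the cluster to obtain $G$. If $h\geq0$ is smooth and vanishes on $G$ near 0, the translates of $\xi$ applied to $h$ tend to 0. So $\langle\xi,h\rangle=0$. If $\gamma\geq0$, Lemma \ref{lem:point} shows that for every $k$ the function $\tilde\Psi$ is locally in $P_k^\gamma(G)$ near 0. The truncations of $G$ form the required cluster. Since $\langle\xi,\tilde\Psi\rangle=\langle\xi,\Psi\rangle$, the last assertion follows from Lemma \ref{lem:dual}(a).
\end{proof}

\begin{example}[The plane]\label{ex:plane}
Let $d=2$, $j\geq-1$ and $e=4j+4$. We claim that there is a cluster at 0 that forces exactly the vanishing of $\partial_y^l$ at 0 for all $l\leq e$, admits $y^{e+2}$, and admits $y^e$ at stage $j$. For $j=-1$, take $G_N=\{0\}$.

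Suppose that the claim holds for $j$, and fix $k\geq2$. String translates of the cluster, using balls that miss the points $z_i=(2^{-i},(-1)^i2^{-ik})$. Let $G^k$ be the resulting set with all the $z_i$ added. Let $A$ and $A'$ be the corrected versions of $y^{e+2}$ and $y^e$. Put $a(x)=x^k\cos(\pi\log_2x)$ for $x>0$, and $a(x)=0$ otherwise. This function is $C^{k-1}$, and its graph contains the $z_i$. Near 0, consider
\[f_1=A\,(y^2-x^{2k})^2,\qquad f_2=A\,(y-a(x))^2,\qquad f_3=A'\,(y^2-x^{2k})^2.\]
Their $(k-1)$-jets at 0 are those of $y^{e+6}$, $y^{e+4}$ and $y^{e+4}$.

The functions $f_1$ and $f_2$ are nonnegative and vanish on $G^k$. The first is smooth, and the second is smooth near every point of $G^k\setminus\{0\}$. If $j\geq0$, Lemma \ref{lem:point} shows that $f_3$ is locally in $P_l^j(G^k)$ near 0 for every $l$. By \eqref{eq:criterion}, $f_2$ is then locally in $P_{k-1}^{j+1}(G^k)$ near 0. For $j=-1$ this is immediate.

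Now let $h\geq0$ be smooth and vanish on $G^k$ near 0. The functions $\partial_y^lh(x,0)$ for $l\leq e$, as well as $h(x,\pm x^k)$ and $\partial_yh(x,\pm x^k)$, vanish along sequences tending to 0. So they are flat at 0. The Taylor series of $h$ is therefore divisible by $y^{e+1}(y^2-x^{2k})^2$, and $\partial_y^lh(0)=0$ for $l\leq e+4$.

Sufficiently small truncations of $G^2,G^3,\dots$ thus form the cluster for $j+1$. By Lemma \ref{lem:exact}, for every $j\geq0$ there is a support for which
\[\pm\partial_y^{4j+4}\delta_0\in\overline T,\qquad-\partial_y^{4j+4}\delta_0\notin T^{j+1}.\]
This is the lower bound of Theorem \ref{thm:main} for $d=2$.
\end{example}

\begin{rmk}
Together with \eqref{eq:plane}, this shows that on a surface the number of closures needed for distributions of order $n$ grows linearly with $n$ in the worst case.
\end{rmk}

\subsection{Dimensions three and higher}\label{sec:slow}

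\paragraph{Motivation.}
Suppose that two derivatives $c_1(x),c_2(x)\geq0$ of a test function are subject, for small $x>0$, to
\[c_1\leq x^{-1/2}c_2\qquad\text{and}\qquad c_2\leq c_1/l\quad(l=1,2,\dots).\]
The only formal power series that satisfy all these inequalities are zero. Any finite number of them, however, have the solutions $x^{2j}(1,1/k)$ with $k$ large. We arrange that a function of finite smoothness is bound by only finitely many of them. The iteration then needs infinitely many steps to remove all the powers of $x$. We will chain $\omega^{d-1}$ copies of this mechanism, each one starting when the earlier ones have finished.

\paragraph{Inequalities imposed by zeros.}
Let $m=d-1\geq2$. In this section a \emph{form} is a nonempty product of linear functions of $y\in\R^m$.

\begin{lem}\label{lem:polygon}
Let $3\leq s\leq5$. Let $a_1,\dots,a_s\in\R^m$, and let $\phi_1,\dots,\phi_s$ be forms with $\phi_i(a_j)=\delta_{ij}$. Put $\Phi_i=\phi_i^{13}$, $n_i=\deg\Phi_i$, and
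\[c_ih=\frac1{(2n_i)!}\,\partial_{a_i}^{2n_i}h(0).\]
There is a constant $C$ such that, for all $\lambda_1,\dots,\lambda_s>0$, some cluster at 0 has the following properties.
\begin{itemize}
\item[(i)] It forces $c_i\geq0$ for all $i$, and $\lambda_1c_1\leq C\sum_{i\geq2}\lambda_ic_i$. The integer $l$ in the definition of forcing does not depend on the $\lambda_i$.
\item[(ii)] It admits $\phi^{12}$ for every form $\phi$ such that, for each $i$, either $\phi(a_i)=0$ or $\deg\phi\geq n_i$.
\item[(iii)] It admits $\sum\lambda_i^{-1}|b_i|^2\Phi_i^2$ whenever $b_1,\dots,b_s\in\R^2$ have sum zero.
\end{itemize}
\end{lem}

\begin{proof}
We work in the hyperplane $x=0$. Choose $v\in\R^m$ at which no $\phi_i$ vanishes. Factor
\[\Phi_i=\prod_{j\neq i}\ell_{ij}\prod_{p=1}^{n_i-s+1}\ell'_{ip},\]
where all the factors equal 1 at $a_i$, and $\ell_{ij}(a_j)=0$. Choose distinct nonzero numbers $\kappa_1,\dots,\kappa_s$ such that, for each $i$, the numbers $(\kappa_j-\kappa_i)\ell_{ij}(v)$, $j\neq i$, are distinct. For small $\eps>0$, let $L_i$ be the line $\eps\kappa_iv+\R a_i$, and put
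\[F_i(y)=\prod_{j\neq i}\ell_{ij}(y-\eps\kappa_jv)\prod_p\bigl(\ell'_{ip}(y)-p\delta_i\bigr).\]
Here $\delta_i>0$ is determined by $F_i(0)^2=\lambda_i\eps^{2s-1}$. Thus $\delta_i^{2(n_i-s+1)}$ is a constant multiple of $\eps$, so that $\delta_i\to0$ and $\eps/\delta_i\to0$.

We have $F_i\to\Phi_i$, and $F_i$ vanishes on $L_j$ for $j\neq i$. The polynomial $u\mapsto F_i(\eps\kappa_iv+ua_i)$ is monic and has $n_i$ distinct real zeros, all tending to 0. Let $B_\eps$ consist of the origin and the zeros of $F_i$ on $L_i$, for all $i$. Our cluster is $(B_\eps)$, along a sequence $\eps\to0$.

(i) Let $h\geq0$ vanish on $B_\eps$. Its zeros on $L_i$ are double. By the remainder formula for Hermite interpolation,
\[h(\eps\kappa_iv)=\frac1{(2n_i)!}\,\partial_{a_i}^{2n_i}h(\zeta_i)\,F_i(\eps\kappa_iv)^2,\]
for a point $\zeta_i\in L_i$ that tends to 0 with $\eps$. Hence the function $g(u)=\eps^{1-2s}h(\eps uv)$ satisfies
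\[g(\kappa_i)=\rho_i\lambda_i\,c_ih+o(1)\|h\|_{C^{2n_i+1}},\qquad\rho_i=\prod_{j\neq i}(1-\kappa_i/\kappa_j)^2>0.\]
Since $g\geq0$, the cluster forces $c_i\geq0$. Also $g(0)=0$ and $|g^{(2s)}|=O(\eps)\|h\|_{C^{2s}}$.

Let $I$ be a compact interval containing 0 and the $\kappa_i$. There is a constant $C_0$ such that every nonnegative smooth $g$ on $\R$ with $g(0)=0$ satisfies
\[\sup_Ig\leq C_0\Bigl(\sum_{i\geq2}g(\kappa_i)+\sup_\R|g^{(2s)}|\Bigr).\]
Otherwise, normalizing $\sup_Ig=1$ and passing to a limit of Taylor polynomials, we would get a nonzero nonnegative polynomial of degree less than $2s$ with $s$ distinct zeros. This proves (i).

(ii) By (R1), it is enough to approximate $\phi^6$ by polynomials vanishing on $B_\eps$. One copy of $\phi$ vanishes at the origin. Use another copy for each line $L_i$. If $\phi(a_i)=0$, translate that copy by $\eps\kappa_iv$. Otherwise add small constants to $n_i$ of its factors, so that they vanish at the $n_i$ chosen points of $L_i$.

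(iii) The signs of the $F_i(0)$ do not depend on $\eps$, and $\sum\sgn F_i(0)\,\lambda_i^{-1/2}b_iF_i$ vanishes on $B_\eps$. By (R1), the cluster admits
\[\sum_i\lambda_i^{-1}|b_i|^2\Phi_i^2+\sum_{i<j}\beta_{ij}(\phi_i\phi_j)^{13}\]
for certain constants $\beta_{ij}$. The form $\phi_i\phi_j$ vanishes at all of $a_1,\dots,a_s$. By (ii), the cluster admits $(t-\beta_{ij}\phi_i\phi_j)(\phi_i\phi_j)^{12}$ for every $t>0$. Add these functions and apply (R2).
\end{proof}

\paragraph{Channels.}
Order the vectors $(1,\nu)$, $\nu\in\N^{m-1}$, lexicographically, so that they have order type $\omega^{m-1}$. With coordinates $y_0,\dots,y_{m-1}$, the form
\[y_0\prod_{l=1}^{m-1}\prod_{0\leq i<\nu_l}(y_l-iy_0)\]
vanishes at all the vectors before $(1,\nu)$, but not at $(1,\nu)$. With extra factors we can make it vanish at finitely many later vectors as well, and raise its degree at will. Divide the vectors into consecutive \emph{blocks} of six, indexed by $\alpha<\omega^{m-1}$. Divide each block into three pairs, numbered $0,1,2$.

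A \emph{channel} is an ordinal $\sigma=\omega\alpha+i<\omega^m$, with $i$ finite. Its directions $a_\sigma^+,a_\sigma^-$ are the pair numbered $i\bmod3$ in block $\alpha$. Choose forms $\phi_\sigma^\pm$ such that:
\begin{itemize}
\item $\phi_\sigma^\pm(a_\sigma^\pm)=1$;
\item $\phi_\sigma^\pm$ vanishes at every other vector of the blocks up to and including $\alpha$, and of the blocks $\alpha+\omega^j$, $0\leq j\leq m-2$;
\item the two forms have the same degree $e_\sigma$, and $e_{\sigma+1}\geq13e_\sigma$.
\end{itemize}
Put $n_\sigma=13e_\sigma$, and
\[\Psi_\sigma=(\phi_\sigma^+)^{26}+(\phi_\sigma^-)^{26},\qquad
c_\sigma h(x)=\frac1{(2n_\sigma)!}\sum_\pm\partial_{a_\sigma^\pm}^{2n_\sigma}h(x,0).\]
Then $c_\sigma\Psi_\sigma=2$. For a cluster at $(x,0)$, the symbol $c_\sigma$ means the distribution $h\mapsto c_\sigma h(x)$.

Two channels are \emph{transversal} if the forms of each vanish at the directions of the other. This holds for any two of $\sigma,\sigma+1,\sigma+2$. It also holds for a channel in block $\alpha$ and one in block $\alpha+\omega^j$.

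Let $\sigma,\sigma',\sigma''$ be pairwise transversal, and let $\lambda',\lambda''>0$. Apply Lemma \ref{lem:polygon} with $a_1=a_\sigma^+$ and $\lambda_1=1$, with the two directions of $\sigma'$ given weight $\lambda'$, and with those of $\sigma''$ given weight $\lambda''$. Do the same with $a_1=a_\sigma^-$, and unite the two clusters. Call the result $I(\sigma;\lambda',\sigma';\lambda'',\sigma'')$. It has these properties.
\begin{itemize}
\item[(I1)] It forces $0\leq c_\sigma\leq C(\lambda'c_{\sigma'}+\lambda''c_{\sigma''})$, where $C$ and the integer $l$ depend only on the channels.
\item[(I2)] It admits $u\Psi_\sigma+u'\Psi_{\sigma'}+u''\Psi_{\sigma''}$ if $u,u',u''$ are smooth and nonnegative, and one of the inequalities $u\leq\lambda'u'$, $u\leq\lambda''u''$ holds throughout a neighborhood of 0.
\item[(I3)] It admits $\Psi_\tau$ if, for each of the three channels, $\tau$ is larger than it or transversal to it.
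\end{itemize}
Properties (I1) and (I3) follow from (i) and (ii). For (I2), apply (iii) with two opposite vectors to see that $\Psi_{\sigma'}$ and $\Psi_{\sigma''}$ are admitted. Apply it with an equilateral triangle, and use (ii) for the unused form of $\sigma$, to see that $\lambda'\Psi_\sigma+\Psi_{\sigma'}$ and $\lambda''\Psi_\sigma+\Psi_{\sigma''}$ are admitted. The functions in (I2) are combinations of these four with nonnegative smooth coefficients.

Omitting $\sigma''$ gives a cluster $I(\sigma;\lambda',\sigma')$ with the corresponding properties.

\paragraph{Construction.}
For $\gamma\geq-1$, let $H(\sigma,\gamma)$ be the following statement: \emph{some cluster at 0 forces $c_\sigma=0$, admits $\Psi_\tau$ for all $\tau>\sigma$, and admits $\Psi_\sigma$ at stage $\gamma$.} It implies $H(\sigma,\gamma')$ for $\gamma'<\gamma$. By Lemma \ref{lem:exact}, the forcing may be taken to be exact.

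\begin{lem}\label{lem:step}
Let $\sigma_0<\sigma_1<\sigma_2<\sigma_3$ be channels that are pairwise transversal, except possibly for the pair $\sigma_0,\sigma_3$. Let $\beta$ be a countable ordinal. If $H(\sigma_0,\gamma)$ holds for all $-1\leq\gamma<\beta$, then $H(\sigma_3,\beta+j)$ holds for every finite $j$.
\end{lem}

\begin{proof}
Write $c_p$ and $\Psi_p$ for $c_{\sigma_p}$ and $\Psi_{\sigma_p}$, and put $t_i=2^{-i}$. Choose $\gamma_i<\beta$ so that every $\gamma<\beta$ is at most $\gamma_i$ for all large $i$. String the following clusters at the points $(t_i,0)$.
\begin{itemize}
\item For $i\equiv0\pmod3$, take an exact cluster given by $H(\sigma_0,\gamma_i)$.
\item For $i\equiv1\pmod3$, take $I(\sigma_1;t_i^{-1/2},\sigma_2)$.
\item For $i\equiv2\pmod3$, take $I(\sigma_2;1/l_i,\sigma_1;t_i^{-l_i},\sigma_0)$, where the $l_i$ take every positive integer value infinitely often along this residue class.
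\end{itemize}
Make the forcing errors at most $t_i^i$. The list of functions consists of the $\Psi_\tau$ with $\tau\geq\sigma_3$, which all these clusters admit, and of the functions $f_k,f_k'$ of Step 2. Call the resulting set $G$.

\emph{Step 1: if $h\geq0$ is smooth and vanishes on $G$ near 0, then $c_1h$ is flat at 0.}
The function $c_0h$ vanishes along a sequence tending to 0, so it is flat. Suppose that $c_1h$ has leading term $Ax^p$. By (I1) at the points with $i\equiv1$, we have $A>0$ and $c_2h(t_i)\geq At_i^{p+1/2}/2C$ for large $i$. So $c_2h$ has a leading term $A'x^{p'}$ with $A'>0$ and $p'\leq p$. Now use (I1) at the points with $i\equiv2$ and $l_i=l$. The contribution of $c_0h$ is flat, so $p'=p$ and $A'\leq CA/l$. This is impossible for large $l$.

\emph{Step 2: functions that survive until stage $\beta$.}
Let $b\geq0$ be smooth on $(0,\infty)$, with $b(8x)=b(x)$. Take it equal to 0 near the $t_i$ with $i\equiv0$, and equal to 1 near the other $t_i$. Extend it by zero to $x\leq0$. For even $k\geq2$, put
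\[f_k=\Psi_1+k^{-1}\Psi_2+x^kb(x)\Psi_0,\qquad f_k'=\Psi_1+k^{-1}\Psi_2+x^k\Psi_0.\]
The first function is $C^{k-1}$. Both have the same $(k-1)$-jet at 0 as $\Psi_1+k^{-1}\Psi_2$.

For large $i\equiv1$, both are admitted by (I2) and (I3), since $1\leq t_i^{-1/2}/k$. For $i\equiv2$, both are admitted by (I2). Indeed, $1/k\leq1/l_i$ if $l_i\leq k$, while $1/k\leq t_i^{-l_i}x^k$ near $t_i$ if $l_i>k$. For $i\equiv0$, the function $f_k$ is admitted, and $f_k'$ is admitted at stage $\gamma_i$.

On a neighborhood $U_k$ of 0, the function $\tilde f_k$ is therefore nonnegative and $C^{k-1}$, vanishes on $G$, and is smooth near each point of $G\setminus\{0\}$. So on $U_k\setminus\{0\}$ it is locally in every $P_{k-1}^\alpha(G)$. By Lemma \ref{lem:point}, for all $l$ and all $0\leq\gamma<\beta$, the function $\tilde f_k'$ is locally in $P_l^\gamma(G)$ near 0. Since the two functions have the same $(k-1)$-jet at 0, criterion \eqref{eq:criterion} puts $\tilde f_k$ locally in $P_{k-1}^{\gamma+1}(G)$ on $U_k$, for all such $\gamma$. Hence $\tilde f_k$ is locally in $P_{k-1}^\beta(G)$ on $U_k$. For $\beta=0$ this is immediate.

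\emph{Step 3: $x^{2j}\tilde f_k$ is locally in $P_{k-1}^{\beta+j}(G)$ on $U_k$, for all $j$ and all even $k$.}
Suppose this is known for $j$. Applying it to two arbitrarily large values of $k$ and taking linear combinations, we see that $\fa^{\beta+j}(0)$ contains both $x^{2j}\Psi_1$ and $x^{2j}\Psi_2$. By \eqref{eq:sandwich}, the $(k-1)$-jet of $x^{2j+2}\tilde f_k$ at 0 lies in $R_{k-1}^{\beta+j}(0)$. Criterion \eqref{eq:criterion} gives the claim for $j+1$.

\emph{Step 4: passing to the channel $\sigma_3$.}
Fix $j$, and put $\delta=1/N$. Place the cluster $I(\sigma_3;\delta^{-2j-1},\sigma_1)$ at $(-\delta,0)$. By (I2) and (I3), it admits the $\Psi_\tau$ with $\tau>\sigma_3$, and the functions
\begin{equation}\label{eq:transfer}
\Psi_3+2\delta x^{2j}(\Psi_1+k^{-1}\Psi_2).
\end{equation}
Take a member of this cluster whose forcing error is at most $\delta$. Take it so late that the first $N$ functions in a fixed list of the $\Psi_\tau$, and the functions \eqref{eq:transfer} with $k\leq N$, have corrections of $C^N$ norm less than $\delta$, supported within $\delta/2$ of $(-\delta,0)$. Let $G_N$ be the union of this member and $G\cap\overline{B(0,\delta)}$. We check that $(G_N)$ proves $H(\sigma_3,\beta+j)$.

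Let $h\geq0$ be smooth and vanish on $G_N$. By Step 1 and Taylor's formula, $c_1h(-\delta)=O(\delta^{2j+2})\|h\|_{C^l}$ for an $l$ independent of $N$. By (I1), $c_3h(-\delta)$ is $O(\delta)\|h\|_{C^l}$ after increasing $l$, and so is $c_3h(0)$. Thus $(G_N)$ forces $c_3=0$.

For $\tau>\sigma_3$, add the correction $\chi(\tilde\Psi_\tau-\Psi_\tau)$, which is supported in $\{x\geq0\}$, to the chosen correction near $(-\delta,0)$. This shows that $\Psi_\tau$ is admitted.

Finally, fix an even $k$ and $\eps>0$. Choose a cutoff $\chi$, equal to 1 near 0, whose support is so small that it lies in $U_k\cap B(0,\eps)$ and $\|\chi(\tilde\Psi_3-\Psi_3)\|_{C^{k-1}}<\eps/2$. For large $N$, the function
\[(1-\chi)\Psi_3+\chi\bigl(\tilde\Psi_3+2\delta x^{2j}\tilde f_k\bigr)\]
equals \eqref{eq:transfer} near $(-\delta,0)$. Add the chosen correction there. By Step 3, the result is locally in $P_{k-1}^{\beta+j}(G_N)$. For large $N$, it differs from $\Psi_3$ by less than $\eps$ in $C^{k-1}$, and only inside $B(0,\eps)$. So $\Psi_3$ is admitted at stage $\beta+j$.
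\end{proof}

\begin{example}[Every dimension $d\geq3$]\label{ex:high}
We claim that, for every $\rho<\omega^m$,
\[H(3\cdot\rho+2,\gamma)\quad\text{holds for all }-1\leq\gamma<\omega\cdot\rho.\]
For $\rho=0$, unite $I(1;\lambda,2)$ and $I(2;\lambda,1)$ with $\lambda$ small. The result forces $0\leq c_1\leq c_2/2$ and $0\leq c_2\leq c_1/2$, hence $c_2=0$. It admits $\Psi_\tau$ for $\tau>2$.

Let $\rho>0$, and let $\omega^p$ be the last power of $\omega$ in its Cantor normal form. Given $\gamma<\omega\cdot\rho$, there is $\rho'<\rho$ with $\rho'+\omega^p=\rho$ and $\gamma<\omega\cdot\rho'+\omega$. Apply Lemma \ref{lem:step} with $\beta=\omega\cdot\rho'$ and
\[\sigma_0=3\cdot\rho'+2,\qquad\sigma_1=3\cdot\rho,\qquad\sigma_2=3\cdot\rho+1,\qquad\sigma_3=3\cdot\rho+2.\]
If $p=0$, these channels are consecutive. If $p\geq1$ and $\sigma_0$ is in block $\alpha$, the other three are consecutive channels of block $\alpha+\omega^{p-1}$. In both cases the transversality hypothesis holds, and the claim follows by induction.

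The ordinals $\omega\cdot\rho$ are cofinal in $\omega\cdot\omega^m=\omega^d$. By Lemma \ref{lem:exact}, for every $\gamma<\omega^d$ there are a countable compact support, two vectors $a^\pm$ and an integer $n\geq1$ such that the distribution
\[\eta=-\partial_{a^+}^{2n}\delta_0-\partial_{a^-}^{2n}\delta_0\]
satisfies $\pm\eta\in\overline T$ and $\eta\notin T^{\gamma+1}$. This completes the proof of Theorem \ref{thm:main}.
\end{example}

\begin{thebibliography}{99}
\bibitem{AP} M. Aschenbrenner and W. Y. Pong. Orderings of monomial ideals. \emph{Fund. Math.}, 181:27--74, 2004.

\bibitem{Banach} S. Banach. \emph{Th\'eorie des op\'erations lin\'eaires}. Warsaw, 1932.

\bibitem{BM} E. Bierstone and P. D. Milman. Geometric and differential properties of subanalytic sets. \emph{Ann. of Math.}, 147:731--785, 1998.

\bibitem{BMP} E. Bierstone, P. D. Milman, and W. Paw\l ucki. Differentiable functions defined in closed sets. A problem of Whitney. \emph{Invent. Math.}, 151:329--352, 2003.

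\bibitem{BH} W. Bruns and J. Herzog. \emph{Cohen--Macaulay rings}. Revised edition, Cambridge University Press, 1998.

\bibitem{CMN} J. Cimpri\v c, M. Marshall, and T. Netzer. Closures of quadratic modules. arXiv:0904.1468.

\bibitem{Glaeser} G. Glaeser. \'Etude de quelques alg\`ebres tayloriennes. \emph{J. Analyse Math.}, 6:1--124, 1958.

\bibitem{JLO} F. Jiang, G. K. Luli, and K. O'Neill. Smooth selection for infinite sets. arXiv:2109.04905.

\bibitem{Ostrovskii} M. I. Ostrovskii. Weak* closures and derived sets for convex sets in dual Banach spaces. arXiv:2112.04670.

\bibitem{Pawlucki} W. Paw\l ucki. Examples of functions $C^k$-extendable for each $k$ finite, but not $C^\infty$-extendable. \emph{Banach Center Publ.}, 44:183--187, 1998.

\bibitem{RZ} R. R\'ios-Zertuche. Existence of differentiable curves in convex sets and the concept of direction of the flow in mass transportation. arXiv:1810.05999.

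\bibitem{Whitney} H. Whitney. On ideals of differentiable functions. \emph{Amer. J. Math.}, 70:635--658, 1948.
\end{thebibliography}
\end{document}
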